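# Sharing Storage Under Private Information: A Truthful Mechanism Whose Core Violation Does Not Grow with the Number of Consumers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consumers who buy storage together can divide its expected cost within the core, provided that their consumption distributions are known. We consider $N$ risk-neutral consumers who know these distributions privately. Consumption is bounded, metered, and independent across consumers given a public state such as the weather. The daily cost is the value of a homogeneous linear program with $k$ capacity variables. We construct a mechanism that buys the optimal capacity, recovers the realized cost exactly every day, and makes truthful reporting an ex post equilibrium. No coalition's expected bill exceeds its stand-alone cost by more than $6\min\{k,N\}\,b$, where $b$ measures the exposure of a single consumer to the price spread. For one battery under a two-period tariff, $k=1$ and $b$ is the spread times the largest peak consumption of one consumer. For all $k$ and all $N\ge4$, the bound is optimal in the worst case up to a universal factor. Shapley value billing is also truthful, but can overcharge a coalition by an amount of order $b\sqrt N$.

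**Index Terms:** Storage sharing, cooperative game theory, mechanism design, cost allocation.

## I. Introduction

### A. Motivation

Chakraborty, Baeyens, Poolla, Khargonekar and Varaiya [1] showed that joint investment in storage is stable. They gave a formula for dividing the expected cost so that no group of consumers would do better with its own battery.

Both the capacity and the division are computed from the consumption distributions, which are assumed known or estimated from past records. A battery, however, is bought for the years ahead. Only the consumer knows whether it plans to acquire an electric vehicle or add a production shift. If the distributions must be reported, the scheme is easy to exploit. Under the daily rule of [1], a consumer that announces zero consumption pays nothing.

The question is whether stable sharing survives when the information has to come from those who pay. We show that, in the model below, it survives up to a loss that does not depend on the size of the community.

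### B. Literature Review

The investment game of [1] is a newsvendor game [2], [3]. Dual prices give core allocations for such games and for linear production games [4], [5], and the method continues to be applied to shared infrastructure [6]. Strategic investment with a spot market is studied in [7]. These works take the distributions as known.

The closest work on private distributions is by Norde, Özen and Slikker [8]. They obtain truthful demand reports from a class of cooperative schemes that make reporting a potential game. In the same spirit, billing by the Shapley value is truthful. It is in the core when the cost game is submodular, as it is for independent log-concave densities [9]. Section V shows that its core violation is unbounded in general.

Incentives and stability have also been studied together in other models: virtual power plants with delivery penalties [10], replica economies with informationally small agents [11], and customers who conceal time flexibility [12]. In the last of these, the necessary relaxations grow with the population. Young's conflict between the core and monotonicity [13] is an earlier relative of our lower bound.

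Our construction uses several known ideas:

- the correspondence between scoring rules and convex functions [14];
- balancing the budget by redistributing each agent's score [15], [16];
- randomizing a decision with a Gibbs density [17], with the loss estimate of [18];
- the principle that few independent agents can be influential [19].

### C. Contributions and Paper Organization

Under assumptions A1–A3 below, Theorem 1 gives a mechanism that is exactly efficient, budget balanced and truthful, with a core violation bounded independently of $N$. It requires no smoothness, log-concavity, lower bound on variance, or large population. It covers multi-period tariffs, power limits, losses and several storage technologies. To our knowledge, no population-independent bound was previously known for general distributions, even in the model of [1].

The main step is to show that a smoothed dual allocation becomes concave in each consumer's own distribution after a small correction. The corrections of all $N$ consumers together are bounded independently of $N$. Theorem 3 shows that the resulting guarantee has the optimal worst-case order in both $N$ and $k$ when $N\ge4$.

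Section II gives the model and Section III the solution concepts. Section IV states the results. Sections V and VI compare and illustrate them, and Section VII concludes. Proofs are in the Appendix.

## II. Problem Formulation

### A. System Model

The consumers are $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. Consumer $i$ has a random daily net consumption vector $\mathbf x_i$ in a bounded Borel set $X\subset\mathbb R^d$. A coalition subscript denotes a sum, as in $\mathbf x_{\mathcal S}=\sum_{i\in\mathcal S}\mathbf x_i$.

**A1 (Information).** Each day has a state $\omega$ in a finite set, with known probability $p_\omega>0$. Given $\omega$, the vectors $\mathbf x_i$ are independent, with arbitrary laws $F_{i\omega}$ on $X$. The *type* $F_i=(F_{i\omega})_\omega$ is known only to consumer $i$. Capacity is bought in advance. At the end of the day, $\omega$ and every $x_i$ are observed. Consumers are risk neutral. They choose their reports, but not their consumption.

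We write $F=(F_1,\dots,F_N)$ for the profile of types. Consumption may be strongly correlated through $\omega$, and the number of states does not enter our bounds.

### B. Cost of Storage

A coalition chooses capacities $C\in\mathbb R_+^k$, where $k\ge1$.

**A2 (Cost).** For aggregate consumption $x$, the daily cost including capital is
$$J_\omega(x,C)=\max_{(q,s)\in\Pi_\omega}\,(q\cdot x+s\cdot C),\tag{1}$$
where each $\Pi_\omega\subset\mathbb R^d\times\mathbb R^k$ is finite. Storage without consumers is unprofitable: $\mathbb E J_\omega(0,C)>0$ for all nonzero $C\ge0$.

**A3 (Scale).** The number $b>0$ satisfies
$$|(q-q')\cdot x|\le b,\qquad \|q-q'\|\,\|x\|\le\sqrt k\,b\tag{2}$$
for all $\omega$, all $(q,s),(q',s')\in\Pi_\omega$ and all $x\in X$. Norms are Euclidean.

Such a $b$ always exists, and it refers to the consumption of one consumer only.

The cost function of [1] has $d=k=1$ and is
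$$J(x,C)=\pi_cC+\pi_\ell x+\pi_\delta(x-C)^+.\tag{3}$$
Here $\pi_\ell$ is the off-peak price, $\pi_\delta=\pi_h-\pi_\ell$ is the spread, and $\pi_c\in(0,\pi_\delta)$ is the daily capital cost. We set $\gamma=1-\pi_c/\pi_\delta$. For $X=[0,\bar x]$, A3 holds with $b=\pi_\delta\bar x$.

More generally, consider $d$ time slots and $k$ storage technologies with linear losses and power limits proportional to capacity. Suppose that the batteries start empty and that the grid buys and sells any amount, with export prices no higher than import prices. By linear programming duality, the least cost of serving a given daily profile has the form (1), with each coordinate of $q$ between the two prices of its slot.

## III. Background: Mechanisms and the Core

The stand-alone cost of a coalition is
$$v(\mathcal S)=\min_{C\ge0}\mathbb E J_\omega(\mathbf x_{\mathcal S},C).$$
This grants a departing coalition full knowledge of its members' types.

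**Definition 1 (Mechanism).** A mechanism maps reports $\hat F$ to a capacity $C(\hat F)$ and to daily bills $\rho_i(\hat F;\omega,x_1,\dots,x_N)$, which are bounded and measurable for each $\hat F$. We write $\zeta_i(F)$ for the expected bill when everyone reports truthfully. The mechanism is:

- *efficient* if $C(F)$ attains $v(\mathcal N)$ for every $F$;
- *budget balanced* if $\sum_i\rho_i=J_\omega(x_{\mathcal N},C(\hat F))$ for all reports and realizations;
- *truthful* if, for every $F$, no consumer can lower its expected bill by misreporting while the others report their true types.

Truthfulness is thus an ex post equilibrium with respect to types. It needs no prior over them.

**Definition 2 (Core violation).** A vector $a\in\mathbb R^N$ is *coalitionally rational* if $a_{\mathcal S}\le v(\mathcal S)$ for all $\mathcal S$. The *core violation* of $\zeta$ is $\max_{\mathcal S}\,(\zeta_{\mathcal S}-v(\mathcal S))$.

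An allocation of $v(\mathcal N)$ with violation at most $\varepsilon$ is in the strong $\varepsilon$-core [20]. It is stable whenever running a separate group carries an overhead of at least $\varepsilon$.

## IV. Main Results

### A. A Truthful and Nearly Stable Mechanism

**Theorem 1.** *Under A1–A3, there is an efficient, budget-balanced and truthful mechanism with the following property. For every profile $F$, some coalitionally rational vector $a$ satisfies*
$$\sum_{i\in\mathcal N}\big(\zeta_i(F)-a_i\big)^+\le 6\min\{k,N\}\,b.\tag{4}$$
*In particular, the core violation is at most $6\min\{k,N\}\,b$. If $N\ge11k$, the constant $6$ can be replaced by $5/2$.*

*Proof:* See Appendix D.

We now build the mechanism. In the rest of this subsection, money is measured in units of $b$, so that $b=1$.

#### 1) Smoothed Dual Prices

Let $(q_\omega(x,C),s_\omega(x,C))$ be the first maximizer in (1) under a fixed ordering of $\Pi_\omega$. Define
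$$K(C)=\mathbb EJ_\omega(\mathbf x_{\mathcal N},C),\qquad A_i(C)=\mathbb E\big[\mathbf x_i\cdot q_\omega(\mathbf x_{\mathcal N},C)\big].$$
For a parameter $T>0$, let
$$\langle f\rangle=\frac{\int_{\mathbb R_+^k}f(C)\,e^{-K(C)/T}\,dC}{\int_{\mathbb R_+^k}e^{-K(C)/T}\,dC},\qquad a_i=\langle A_i\rangle .$$
This average is used only for billing. The capacity actually bought is optimal.

**Lemma 1.** *The vector $a$ is coalitionally rational, and $a_{\mathcal N}=\langle K\rangle-kT$. Consequently,*
$$v(\mathcal N)-kT\le a_{\mathcal N}\le v(\mathcal N)\le\langle K\rangle\le v(\mathcal N)+kT.$$

*Proof:* See Appendix A.

For the cost (3),
$$a_i=\pi_\ell\mathbb E\mathbf x_i+\pi_\delta\big\langle\mathbb E[\mathbf x_i\mathbf 1\{\mathbf x_{\mathcal N}>C\}]\big\rangle.$$
This is Allocation 2 of [1], with its threshold averaged over nearly optimal capacities.

#### 2) Influence of a Consumer

For $y\in X$, define
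$$G_{i\omega}(y,C)=\mathbb E[J_\omega(y+\mathbf x_{\mathcal N\setminus i},C)\mid\omega],\qquad g_{i\omega}(y,C)=\mathbb E[q_\omega(y+\mathbf x_{\mathcal N\setminus i},C)\mid\omega],$$
$$R_{i\omega}(y,C)=y\cdot g_{i\omega}(y,C)-G_{i\omega}(y,C).$$
The function $R_{i\omega}$ does not depend on $F_i$. It is constant in $y$ if the consumption of $i$ has no effect on prices. We measure that effect by
$$U_{i\omega}(C)=\operatorname{Var}_{y\sim F_{i\omega}}R_{i\omega}(y,C),\qquad U_i(C)=\sum_\omega p_\omega U_{i\omega}(C).$$

**Lemma 2.** *For all $F$, $\omega$ and $C$, the values of $R_{i\omega}(\cdot,C)$ on $X$ lie in an interval of length $1$. Moreover, $U_{i\omega}\le1/4$ and $\sum_iU_{i\omega}\le k/2$.*

*Proof:* See Appendix B.

#### 3) Sharing of Expected Cost

For each state, fix a reference pair $(q^0_\omega,s^0_\omega)\in\Pi_\omega$.

**Allocation 1.** If $N\ge k+2$, set
$$P_i=a_i+\big\langle\log(1+U_i)\big\rangle,$$
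with $T=2$ when $N\ge11k$ and $T=11/2$ otherwise. If $N\le k+1$, set $P_i=\mathbb E[q^0_\omega\cdot\mathbf x_i]$. In both cases, define
$$\Psi_i=P_i-\frac1N\sum_jP_j,\qquad \zeta_i=\frac{v(\mathcal N)}N+\Psi_i.\tag{5}$$

**Theorem 2.** *Under A1–A3, with the other types fixed, $\Psi_i$ is concave in $F_i$ with respect to mixtures of distributions.*

*Proof:* See Appendix C.

#### 4) Sharing of Realized Cost

Let $F^{t,\omega,y}$ be obtained from $F$ by replacing $F_{i\omega}$ with $(1-t)F_{i\omega}+t\delta_y$, where $\delta_y$ is the point mass at $y$. Define a personal tariff by
$$\tau_i(F;\omega,y)=\frac1{p_\omega}\,\frac{d}{dt}\Psi_i(F^{t,\omega,y})\Big|_{t=0}.$$
Given reports $\hat F$, the mechanism buys a capacity $C^*(\hat F)$ that is optimal for $\hat F$. It charges
$$\rho_i=\frac{J_\omega(x_{\mathcal N},C^*(\hat F))}{N}+\Psi_i(\hat F)+\tau_i(\hat F;\omega,x_i)-\frac1{N-1}\sum_{j\ne i}\tau_j(\hat F;\omega,x_j).\tag{6}$$
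The four terms are a share of the realized cost, a fixed fee, a tariff on the consumer's own consumption, and a rebate. No coalitions need to be enumerated.

The tariff does not rely on large penalties. It stays within a constant of a linear one.

**Proposition 1.** *With $m_{i\omega}$ the mean of $F_{i\omega}$,*
$$\big|\tau_i(F;\omega,y)-(1-1/N)\,q^0_\omega\cdot(y-m_{i\omega})\big|\le 9b.$$

*Proof:* See Appendix E.

### B. A Matching Lower Bound

The *$k$-site model* has $k$ separate sites, each with its own battery and with cost (3). The total cost is the sum over sites. The set $X$ consists of the vectors with one coordinate in $[0,\bar x]$ and all others zero. Assumptions A2 and A3 hold with $b=\pi_\delta\bar x$. The case $k=1$ is the cost model of [1].

**Theorem 3.** *Let $N\ge4$, $k\ge1$ and $\gamma\in(0,1)$. In the $k$-site model, there is a distribution on at most five public states with the following property. Every truthful mechanism whose expected bills cover its expected cost has, at some profile, core violation at least*
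$$\frac{\min\{\gamma,1-\gamma\}}{80}\,\min\{k,\lfloor N/4\rfloor\}\,b.$$

*Proof:* See Appendix F.

Taking $\gamma=1/2$, Theorems 1 and 3 show that the best worst-case violation over models satisfying A1–A3 is $\Theta(\min\{k,N\}\,b)$ for $N\ge4$.

## V. Benefit of Cooperation

Inequality (4) controls all coalitions at once. However the community is partitioned, the overcharges of the parts add up to at most $6kb$.

For the cost (3) there is also an individual bound. Direct calculation gives
$$R_{i\omega}(y,C)-R_{i\omega}(0,C)=\pi_\delta\,\mathbb E\big[(C-\mathbf x_{\mathcal N\setminus i})\mathbf 1\{0\le C-\mathbf x_{\mathcal N\setminus i}<y\}\mid\omega\big].$$
This lies in $[0,b\theta_i]$, where $\theta_i=\mathbb P(C-\bar x<\mathbf x_{\mathcal N\setminus i}\le C\mid\omega)$ is the probability that consumer $i$ can decide whether the battery suffices. For $N\ge3$, inequality (13) in the Appendix therefore yields
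$$\zeta_i-v(\{i\})\le b\left(\frac TN+\frac14\big\langle\mathbb E\,\theta_i^2\big\rangle\right).$$

Two classical rules provide a comparison.

*Marginal cost billing* charges $v(\mathcal N)-v(\mathcal N\setminus i)$ in expectation.

*Shapley billing* charges the Shapley value of the realized game $\mathcal S\mapsto J_\omega(x_{\mathcal S},C^*_{\mathcal S})$, where $C^*_{\mathcal S}$ is optimal for the reports of $\mathcal S$. It is efficient and budget balanced. It is truthful because a report affects only coalitions that contain its sender, and their costs enter the sender's bill with positive weights.

**Proposition 2.** *For the cost (3) with $\gamma=1/2$ and two public states, there are profiles with $N\to\infty$ on which Shapley billing has core violation $\Omega(b\sqrt N)$. For even $N$, marginal cost billing can leave a deficit of $Nb/4$.*

*Proof:* See Appendix G.

## VI. Case Study

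We evaluate the bounds for the prices used in [1]: $\pi_h=55$, $\pi_\ell=20$ and $\pi_c=15$ cents per kWh. For illustration, take $\bar x=60$ kWh, so that $b$ is 21 dollars per day.

For every $N\ge11$, Theorem 1 limits the total overcharge to 52.50 dollars per day. With 10,000 households, this averages about half a cent per household per day, whatever their distributions. For a group of five households, as in [1], the guarantee is weak. Its value lies in large communities.

## VII. Conclusions

With bounded, metered and conditionally independent consumption, and homogeneous linear programming costs, a community can elicit private distributions, buy the optimal storage and balance its budget every day. The worst-case loss of stability is of the order of one consumer's price exposure per capacity variable, however many consumers take part.

The incentive guarantee concerns unilateral misreports by risk-neutral consumers. Joint misreports, strategic changes in consumption and correlation through unobserved states are not covered. The constants have not been optimized.

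## References

[1] P. Chakraborty, E. Baeyens, K. Poolla, P. P. Khargonekar, and P. Varaiya, "Sharing storage in a smart grid: A coalitional game approach," arXiv:1712.02909, 2017.

[2] B. C. Hartman, M. Dror, and M. Shaked, "Cores of inventory centralization games," *Games Econ. Behav.*, vol. 31, 2000.

[3] A. Müller, M. Scarsini, and M. Shaked, "The newsvendor game has a nonempty core," *Games Econ. Behav.*, vol. 38, 2002.

[4] G. Owen, "On the core of linear production games," *Math. Program.*, vol. 9, 1975.

[5] X. Chen and J. Zhang, "A stochastic programming duality approach to inventory centralization games," *Oper. Res.*, vol. 57, 2009.

[6] Y. Yu, A. Araldo, T. Chahed, and R. Patanè, "From individual to shared ownership: A coalitional game approach to sustainable co-investment," arXiv:2607.26725, 2026.

[7] D. Kalathil, C. Wu, K. Poolla, and P. Varaiya, "The sharing economy for the electricity storage," *IEEE Trans. Smart Grid*, vol. 10, 2019.

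[8] H. Norde, U. Özen, and M. Slikker, "Setting the right incentives for global planning and operations," *Eur. J. Oper. Res.*, vol. 253, pp. 441–455, 2016.

[9] X. Chen, X. Gao, Z. Hu, and Q. Wang, "Population monotonicity in newsvendor games," *Manage. Sci.*, vol. 65, 2019.

[10] C. von Holly-Ponientzietz, S. Bolognani, F. Dörfler, and V. Häberle, "A coalitional stable and fair reward allocation for dynamic virtual power plants," arXiv:2606.31728, 2026.

[11] R. McLean and A. Postlewaite, "Informational size, incentive compatibility, and the core of a game with incomplete information," *Games Econ. Behav.*, vol. 45, 2003.

[12] M. Pourpouneh and F. Rajabighamchi, "Cost sharing with hidden time flexibility," arXiv:2609.27623, 2026.

[13] H. P. Young, "Monotonic solutions of cooperative games," *Int. J. Game Theory*, vol. 14, 1985.

[14] L. J. Savage, "Elicitation of personal probabilities and expectations," *J. Amer. Statist. Assoc.*, vol. 66, 1971.

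[15] C. d'Aspremont and L.-A. Gérard-Varet, "Incentives and incomplete information," *J. Public Econ.*, vol. 11, 1979.

[16] D. M. Kilgour and Y. Gerchak, "Elicitation of probabilities using competitive scoring rules," *Decis. Anal.*, vol. 1, 2004.

[17] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[18] A. T. Kalai and S. Vempala, "Simulated annealing for convex optimization," *Math. Oper. Res.*, vol. 31, 2006.

[19] N. I. Al-Najjar and R. Smorodinsky, "Pivotal players and the characterization of influence," *J. Econ. Theory*, vol. 92, 2000.

[20] L. S. Shapley and M. Shubik, "Quasi-cores in a monetary economy with nonconvex preferences," *Econometrica*, vol. 34, 1966.

[21] L. S. Shapley and M. Shubik, "Pure competition, coalitional power, and fair division," *Int. Econ. Rev.*, vol. 10, 1969.

## Appendix: Proofs

In parts A–E we take $b=1$.

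### A. Proof of Lemma 1

The function $K$ is convex and Lipschitz. By A2, homogeneity and the boundedness of $X$, we have $K(C)\ge c\|C\|-c'$ on $\mathbb R^k_+$ for some $c>0$. Hence the minimum of $K$ is attained and the integrals below converge.

Let $\bar s(C)=\mathbb E\,s_\omega(\mathbf x_{\mathcal N},C)$. This is a subgradient of $K$, so $\bar s=\nabla K$ almost everywhere. Integrating by parts in the coordinate $C_l$ gives
$$\int_0^\infty(\partial_lK)\,e^{-K/T}dC_l=Te^{-K/T}\big|_{C_l=0}\ge0,$$
$$\int_0^\infty C_l(\partial_lK)\,e^{-K/T}dC_l=T\int_0^\infty e^{-K/T}dC_l.$$
Thus $\langle\bar s\rangle\ge0$ coordinatewise, and $\langle\bar s\cdot C\rangle=kT$. Since $K=\sum_iA_i+\bar s\cdot C$, we obtain $a_{\mathcal N}=\langle K\rangle-kT$.

For any coalition $\mathcal S$ and any $C'\ge0$, (1) gives
$$J_\omega(\mathbf x_{\mathcal S},C')\ge q_\omega(\mathbf x_{\mathcal N},C)\cdot\mathbf x_{\mathcal S}+s_\omega(\mathbf x_{\mathcal N},C)\cdot C'.$$
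Taking expectations and averaging over $C$,
$$\mathbb EJ_\omega(\mathbf x_{\mathcal S},C')\ge a_{\mathcal S}+\langle\bar s\rangle\cdot C'\ge a_{\mathcal S}.$$
Hence $a_{\mathcal S}\le v(\mathcal S)$. The remaining inequalities follow from $a_{\mathcal N}\le v(\mathcal N)\le\langle K\rangle=a_{\mathcal N}+kT$. ∎

### B. Proof of Lemma 2

Fix $\omega$ and $C$, and omit them from the notation. For $y,y'\in X$, (1) implies
$$g_i(y')\cdot(y-y')\le G_i(y)-G_i(y')\le g_i(y)\cdot(y-y').$$
With $\Delta=g_i(y)-g_i(y')$, this becomes
$$y'\cdot\Delta\le R_i(y)-R_i(y')\le y\cdot\Delta.\tag{7}$$
The vector $\Delta$ is an average of differences $q-q'$. The first condition in (2) therefore gives $|R_i(y)-R_i(y')|\le1$, and so $U_{i\omega}\le1/4$.

Let $r=\sup_{x\in X}\|x\|$, and let $D$ be the largest value of $\|q-q'\|$ in state $\omega$. By (2), $r^2D^2\le k$. Write $\mathbf q=q_\omega(\mathbf x_{\mathcal N},C)$. All expectations below are conditional on $\omega$.

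Apply (7) to independent draws $y,y'$ from $F_{i\omega}$. Then
$$U_{i\omega}=\tfrac12\mathbb E\big(R_i(y)-R_i(y')\big)^2\le\tfrac{r^2}2\,\mathbb E\|\Delta\|^2=r^2\,\mathbb E\|g_i(\mathbf x_i)-\mathbb E\mathbf q\|^2.$$
By A1, $g_i(\mathbf x_i)=\mathbb E[\mathbf q\mid\mathbf x_i]$. The vectors $g_i(\mathbf x_i)-\mathbb E\mathbf q$ are thus the projections of $\mathbf q-\mathbb E\mathbf q$ onto mutually orthogonal subspaces of $L^2$. Bessel's inequality gives
$$\sum_iU_{i\omega}\le r^2\,\mathbb E\|\mathbf q-\mathbb E\mathbf q\|^2\le\frac{r^2D^2}2\le\frac k2.\qquad∎$$

### C. Proof of Theorem 2

If $N\le k+1$, then $\Psi_i$ is affine. Assume $N\ge k+2$, so that $N\ge3$.

Put $V_j=\log(1+U_j)$ and $W=\sum_{j\ne i}V_j$. By Lemma 2, $0\le V_i\le1/4$ and $0\le W\le k/2$. By Lemma 1,
$$\Psi_i=\langle A_i\rangle+\Big(1-\frac1N\Big)\langle V_i\rangle-\frac{\langle K\rangle-kT}N-\frac{\langle W\rangle}N.\tag{8}$$

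Move the type of $i$ along a segment $F_i+t\nu$, $t\in[0,1]$, whose endpoints are types. Each $\nu_\omega$ has total mass zero. Primes denote derivatives in $t$. We show that $\Psi_i''\le0$.

The functions $K$ and $A_i$ are affine in $t$, and each $U_j$ is quadratic. Their $t$-derivatives are bounded uniformly in $C$, so we may differentiate under the integrals. Define
$$Z=\frac{K'-\langle K'\rangle}T,\qquad w=\langle Z^2\rangle.$$
Differentiating the quotient that defines $\langle f\rangle$, and using $K''=0$, gives
$$\langle f\rangle'=\langle f'\rangle-\langle fZ\rangle,\qquad \langle f\rangle''=\langle f''\rangle-2\langle f'Z\rangle+\big\langle(f-\langle f\rangle)Z^2\big\rangle.\tag{9}$$
We apply (9) to each term of (8).

*Step 1: the dual charge.* We have $A_i-K=\sum_\omega p_\omega\int R_{i\omega}\,dF_{i\omega}$, and $R_{i\omega}$ does not depend on $t$. Hence
$$A_i'=K'+h,\qquad h=\sum_\omega p_\omega\int R_{i\omega}\,d\nu_\omega.$$
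By (2), the values of $A_i$ at any two capacities differ by at most $1$. Also $\langle K'Z\rangle=Tw$. Therefore
$$\langle A_i\rangle''\le(1-2T)w-2\langle hZ\rangle.$$

*Step 2: the consumer's own correction.* By Jensen's inequality,
$$U_i''=-2\sum_\omega p_\omega\Big(\int R_{i\omega}\,d\nu_\omega\Big)^2\le-2h^2.$$
Since $U_i\le1/4$,
$$V_i''=\frac{U_i''}{1+U_i}-(V_i')^2\le-\frac85h^2-(V_i')^2.$$
Using $-(V_i')^2-2V_i'Z\le Z^2$ in (9), we get
$$\langle V_i\rangle''\le-\frac85\langle h^2\rangle+\frac54w.$$
For $N\ge3$ we have $\frac85(1-1/N)\ge1$. Combining with Step 1 and using $-h^2-2hZ\le Z^2$,
$$\langle A_i\rangle''+\Big(1-\frac1N\Big)\langle V_i\rangle''\le\Big(\frac{13}4-2T\Big)w.\tag{10}$$

*Step 3: the total charge.* By Lemma 1, $K-\langle K\rangle\ge-kT$. Thus (9) gives
$$-\langle K\rangle''\le(k+2)Tw.\tag{11}$$

*Step 4: the other consumers' corrections.* For $j\ne i$, the function $R_{j\omega}$ is affine in $t$ and $F_j$ is fixed. So $U_j$ is the squared $L^2$ norm of an affine function of $t$. It follows that $U_j''\ge0$ and $(U_j')^2\le2U_jU_j''$. Where $U_j>0$,
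$$V_j''\ge(V_j')^2\Big(\frac{1+U_j}{2U_j}-1\Big)\ge\frac{3\,(V_j')^2}{8\,U_j}.$$
Where $U_j=0$, we have $V_j'=0$ and $V_j''\ge0$. In both cases, $V_j''\ge0$ and $(V_j')^2\le\frac83U_jV_j''$.

By the Cauchy–Schwarz inequality and Lemma 2,
$$(W')^2\le\frac83\Big(\sum_{j\ne i}U_j\Big)W''\le\frac{4k}3W''.$$
Hence $-W''+2W'Z\le\frac{4k}3Z^2$, and (9) gives
$$-\langle W\rangle''\le\Big(\frac{4k}3+\frac k2\Big)w\le2kw.\tag{12}$$

*Step 5: the sum.* Substituting (10)–(12) into (8),
$$\Psi_i''\le\Big[\frac{13}4-2T+\frac{(k+2)T+2k}N\Big]w.$$
For $T=11/2$ and $N\ge k+2$, the bracket is at most $\frac{13}4-T+2=-\frac14$. For $T=2$ and $N\ge11k$, it is at most $-\frac34+\frac8{11}<0$. ∎

### D. Proof of Theorem 1

The mechanism (6) is efficient by construction. It is budget balanced because $\sum_i\Psi_i=0$ and the tariffs cancel against the rebates.

*Truthfulness.* Consider a direction $\nu=\tilde F_i-F_i$, where $\tilde F_i$ is any type. At $t=0$, each of $K'$, $A_i'$ and $U_j'$ has the form $\sum_\omega p_\omega\int\phi_\omega(y,C)\,d\nu_\omega(y)$, with $\phi$ bounded, measurable and independent of $\nu$. By (9) and Fubini's theorem, $\Psi_i'$ is also the integral of a bounded function against $\nu$. This is immediate when $N\le k+1$.

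Evaluating this representation at point masses identifies the centered integrand as $\tau_i$. Thus
$$\int\tau_i(F;\omega,y)\,dF_{i\omega}(y)=0,\qquad \Psi_i'\big|_{t=0}=\sum_\omega p_\omega\int\tau_i(F;\omega,y)\,d\tilde F_{i\omega}(y).$$

Now let the true profile be $F$, and let the reports $\hat F$ differ from it only in coordinate $i$. By the first identity, each $\tau_j(\hat F;\omega,\mathbf x_j)$ with $j\ne i$ has mean zero. By the second identity and Theorem 2,
$$\Psi_i(\hat F)+\mathbb E\,\tau_i(\hat F;\omega,\mathbf x_i)\ge\Psi_i(F).$$
Also $\mathbb EJ_\omega(\mathbf x_{\mathcal N},C^*(\hat F))\ge v(\mathcal N)$. Both inequalities are equalities when $\hat F=F$. So the true report minimizes the expected bill, and that bill is the $\zeta_i$ of (5).

*Stability.* If $N\ge k+2$, then Lemma 1 gives
$$\zeta_i-a_i=\langle V_i\rangle+\frac{v(\mathcal N)-a_{\mathcal N}-\sum_j\langle V_j\rangle}N\le\langle U_i\rangle+\frac{kT}N.\tag{13}$$
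The right side is nonnegative. By Lemma 2, its sum over $i$ is at most $k(T+1/2)$. This equals $6k$ for $T=11/2$ and $5k/2$ for $T=2$.

If $N\le k+1$, take the vector $a$ of Lemma 1 with $T=N/k$. By (2), $|P_i-a_i|\le1$ for every $i$. Hence
$$\zeta_i-a_i=(P_i-a_i)+\frac{v(\mathcal N)-a_{\mathcal N}}N+\frac{a_{\mathcal N}-P_{\mathcal N}}N\le3.$$
Since $N\le2k$, we have $3N\le6\min\{k,N\}$.

Finally, $\zeta_{\mathcal S}-v(\mathcal S)\le\zeta_{\mathcal S}-a_{\mathcal S}$, so (4) bounds the core violation. ∎

### E. Proof of Proposition 1

For $N\le k+1$, the difference is zero. Otherwise, $\tau_i$ is the derivative of (8) in the direction $\nu_\omega=(\delta_y-F_{i\omega})/p_\omega$, with $\nu=0$ in the other states. Let $L=q^0_\omega\cdot(y-m_{i\omega})$.

By (2) and the subgradient inequalities in Appendix B, $|A_i'-L|\le2$ and $|K'-L|\le2$. For the same reasons, the values of $K'$ at two capacities differ by at most $2$. Hence $|Z|\le2/T\le1$.

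Lemma 2 gives $|U_i'|\le1$. For $j\ne i$, let $R^y_{j\omega}$ be $R_{j\omega}$ computed with $F_{i\omega}=\delta_y$. Then
$$|U_j'|=2\big|\operatorname{Cov}(R_{j\omega},R^y_{j\omega}-R_{j\omega})\big|\le3\operatorname{Var}R_{j\omega}+\operatorname{Var}R^y_{j\omega}.$$
Applying Lemma 2 to both profiles gives $|W'|\le2k$.

The first formula in (9), together with $K\ge v(\mathcal N)$ and $\langle K\rangle-v(\mathcal N)\le kT$, now yields
$$|\langle A_i\rangle'-L|\le3,\quad|\langle V_i\rangle'|\le\tfrac54,\quad|\langle K\rangle'-L|\le2+2k,\quad|\langle W\rangle'|\le\tfrac52k.$$
Since $N\ge k+2$, (8) gives $|\tau_i-(1-1/N)L|\le3+\frac54+2+\frac52<9$. ∎

### F. Proof of Theorem 3

In a truthful mechanism, $\zeta_i(F)$ is the minimum over reports of expected bills, each of which is affine in $F_i$. Hence $\zeta_i$ is concave in $F_i$. Cost recovery gives $\zeta_{\mathcal N}\ge v(\mathcal N)$.

*The profiles.* Measure energy in units of $\bar x/4$. Put $\eta=\min\{\gamma,1-\gamma\}/2$ and $n=\min\{k,\lfloor N/4\rfloor\}$. Place a group of four consumers at each of $n$ sites. Any remaining consumers always consume zero, and we count them and their bills together with consumer 2 of the first group.

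The states $\omega_0,\omega_1,\omega_2,\omega_+,\omega_-$ have probabilities
$$2\eta,\quad\eta,\quad\eta,\quad1-\gamma-2\eta,\quad\gamma-2\eta.$$
States of probability zero are omitted. Each group member consumes $4$ in $\omega_+$ and $0$ in $\omega_-$.

The table gives consumption in the other states. It splits $\omega_0$ into two halves, so that each column has probability $\eta$.

| Consumer | $\omega_0$ | $\omega_0$ | $\omega_1$ | $\omega_2$ |
|---|---|---|---|---|
| 1, type L | 0 | 0 | 1 | 0 |
| 1, type M | 0 | 4 | 1 | 0 |
| 1, type H | 4 | 4 | 1 | 0 |
| 2 | 0 | 0 | 0 | 2 |
| 3 | 2 | 2 | 1 | 0 |
| 4 | 0 | 0 | 1 | 2 |

Type M is the equal mixture of L and H. Different groups randomize independently.

For the cost (3), $v(\mathcal S)$ equals $\pi_\ell\mathbb E\mathbf x_{\mathcal S}$ plus $\pi_\delta$ times the integral of $\mathbf x_{\mathcal S}$ over its upper tail of probability $1-\gamma$. Here that tail consists of $\omega_+$ and the two largest columns.

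For each group member, subtract $\pi_\ell\mathbb E\mathbf x_i$ and its contribution from $\omega_+$, both from its bill and from the costs of coalitions containing it. The subtracted term is affine in the type, so concavity and core violations are unchanged. Measure money in units of $b\eta/4$. Within a group, $v(\mathcal S)$ is now the sum of the two largest column totals of $\mathcal S$. Costs add across groups.

*One group.* For group $g$, let $e_g\ge0$ be the largest value of $\zeta_{\mathcal S}-v(\mathcal S)$ over its subsets. Let $u_g=v(1234)-\zeta_{1234}$. Fix the types in the other groups, and use superscripts for the type of consumer 1.

For type L, $v(1234)=7$ and $v(234)=6$. Hence
$$\zeta_1^L=\zeta_{1234}-\zeta_{234}\ge1-e_g^L-u_g^L.$$

For type H, $v(1234)=12$, $v(23)=v(34)=4$ and $v(124)=8$. Hence
$$\zeta_1^H=2\zeta_{1234}-\zeta_{23}-\zeta_{34}-\zeta_{124}\ge8-3e_g^H-2u_g^H.$$

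For type M, $v(1234)=10$, $v(123)=8$ and $v(14)=6$. Hence
$$\zeta_1^M=\zeta_{123}+\zeta_{14}-\zeta_{1234}\le4+2e_g^M+u_g^M.$$

Concavity requires $\zeta_1^M\ge(\zeta_1^L+\zeta_1^H)/2$. Therefore
$$\frac12\le\Big(\frac12e_g^L+\frac32e_g^H+2e_g^M\Big)+\Big(\frac12u_g^L+u_g^H+u_g^M\Big).\tag{14}$$

*All groups.* Draw the types of the $n$ first consumers independently, with probabilities $1/5$, $2/5$, $2/5$ for L, H, M. Averaging (14) over the other groups gives
$$\frac12\le5\,\mathbb Ee_g+\frac52\,\mathbb Eu_g.$$
At every profile, $\sum_gu_g=v(\mathcal N)-\zeta_{\mathcal N}\le0$. Summing over $g$ yields $\mathbb E\sum_ge_g\ge n/10$.

The union of the maximizing subsets is overcharged by $\sum_ge_g$. So some profile has core violation at least
$$\frac n{10}\cdot\frac{b\eta}4=\frac{n\,b\,\min\{\gamma,1-\gamma\}}{80}.\qquad∎$$

### G. Proof of Proposition 2

Take two equally likely states. Let $n$ consumers use $\bar x$ in the first state only, and let $n+m$ consumers use $\bar x$ in the second state only. A coalition with $n_1$ and $n_2$ members of the two kinds saves $(b/2)\min\{n_1,n_2\}$ relative to its members' individual costs. This is the glove game of [21].

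A coalition with $n$ members of each kind can obtain all the savings of the grand coalition. The Shapley value nevertheless gives savings of $(b/2)\lambda$ to each of the $m$ excluded consumers. Here $\lambda$ is the probability that such a consumer is preceded, in a random order, by more consumers of the first kind than of the second. With independent binomial variables,
$$\lambda=\int_0^1\mathbb P\big(\mathrm{Bin}(n,t)>\mathrm{Bin}(n+m-1,t)\big)\,dt.$$
Take $m=\lceil\sqrt n\rceil$. The central limit theorem and dominated convergence give
$$\lambda\to\int_0^1\Phi\Big(-\sqrt{\tfrac{t}{2(1-t)}}\Big)dt>0,$$
where $\Phi$ is the standard normal distribution function. The coalition is overcharged by $bm\lambda/2=\Omega(b\sqrt N)$.

For $m=0$, marginal cost billing grants savings of $b/2$ to each of the $N=2n$ consumers. The available savings are $Nb/4$, which leaves a deficit of $Nb/4$. ∎
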